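# On imperfect recovery by a semidefinite relaxation of the block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation SDP-1 of Amini and Levina fits a block model with a prescribed block size $m$. When the communities are larger than $m$, its population solution is fractional but still block diagonal, so the communities can be read off from its support. We ask whether this survives sampling noise, and find that the answer is not governed by the signal-to-noise ratio. Let $p$ be the order of the within-community edge probabilities, and let $q$ be the largest edge probability between two communities larger than $m$. For weakly assortative models with $p\ge n^{-\delta}$, we prove a phase transition at
$$q=p^{7/5},$$
up to factors of order $\log^{\pm 2/5}(e/p)$ that do not involve $n$. Below it, the connected components of the support of every solution are exactly the communities. Above it, every solution links different communities. Failure thus occurs for some fixed edge probabilities as $n\to\infty$. It also occurs in sparse models with any fixed ratio $q/p$, down to logarithmic degrees. The exponent comes from the edge of the semicircle law.

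## 1 Introduction

Semidefinite programming (SDP) relaxations of the stochastic block model are well understood when their size constraints match the data. The relaxation SDP-1 of Amini and Levina [2] requires every row of the estimated cluster matrix to sum to a given number $m$. If all communities have size $m$, it recovers the cluster matrix of any weakly assortative model once the signal is strong enough. In practice the sizes are unequal and unknown, and a cautious user would choose $m$ too small.

Proposition 6.1(a) of [2] supports this choice. If the input is the mean of the adjacency matrix and no community is smaller than $m$, then SDP-1 has a solution that is positive within communities and zero between them. The larger blocks are said to be recovered *imperfectly*. The analysis there is noiseless, with the suggestion that it extends when the block sizes are comparable. Such an extension would be useful: a lower bound on the sizes would yield both the communities and their number, without rounding.

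In this paper we determine when those zeros survive the noise. They survive if at most one community is larger than $m$. If two are larger, the edge probability between them has to be below roughly $p^{7/5}$, and increasing the number of nodes does not help. The precise statements are Theorems 3.1 and 3.2.

Here is a heuristic for the exponent. A community larger than $m$ has part of its diagonal left over, and the SDP spends it on the top eigenvectors of the noise inside that community. Its dual matrix therefore has no spectral gap. By the semicircle law, a fraction of order $\varepsilon^{3/2}$ of its normalized eigenvalues lie below $\varepsilon$. The semidefinite constraint can absorb the noise between two such communities, except on the modes below $\varepsilon\approx q/p$. The noise on these modes has entries of variance $q\varepsilon^{3/2}$. It must be absorbed by the multipliers of the constraint $X\ge0$, which have room of order $p$. Setting $q(q/p)^{3/2}=p^2$ gives $q=p^{7/5}$.

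The main difficulty is that neither the primal nor the dual solution has a closed form, so there is no explicit candidate to certify. We show that every dual solution of a single block is close to an explicit random matrix, and build an exact witness from this approximate information.

Section 2 introduces the model. Section 3 states the results, compares them with earlier work, and constructs the witness. Section 4 proves the failure result, and Section 5 discusses what remains open. The technical lemmas are proved in the appendices.

**Notation.** We write $\mathbf 1$ and $\mathbf E$ for all-ones vectors and matrices, $\circ$ for the entrywise product, and $I_S$ for the coordinate projection onto $S$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are the Euclidean or operator norm, the Frobenius norm, and the largest absolute entry. Positive and negative parts $x_\pm\ge 0$ are taken entrywise. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the number $\kappa$ fixed below. All other parameters may vary with $n$, which is assumed large. "W.h.p." means with probability tending to one.

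## 2 The block model and SDP-1

The $n$ nodes are partitioned into communities $S_1,\dots,S_K$ of sizes $n_1,\dots,n_K$, with $K\ge2$. Edges are independent, with probability $p_k$ inside $S_k$ and $q_{kl}$ between $S_k$ and $S_l$. For the adjacency matrix $A$, **SDP-1** is
$$
\max\ \langle A,X\rangle\quad\text{subject to}\quad X\mathbf 1=m\mathbf 1,\quad \operatorname{diag}(X)=\mathbf 1,\quad X\succeq0,\quad X\ge0 .
$$
The diagonal of $A$ does not affect the solutions, so we set $A_{ii}=p_k$ for $i\in S_k$. Let $W=A-\mathbb EA$. We write $A_{kl}$, $W_{kl}$ for the $S_k\times S_l$ submatrices.

Fix $\kappa\in(0,1/2)$. Throughout, we assume $m\ge\kappa n$ and that each community is either *matched*, meaning $n_k=m$, or *oversized*, meaning $n_k\ge(1+\kappa)m$. We also assume
$$
\kappa p\le p_k\le p\le1-\kappa,\qquad q_{kl}\le(1-\kappa)\min(p_k,p_l). \tag{2.1}
$$
The second condition is weak assortativity [2] with a margin. Put
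$$
q=\max\{q_{kl}:k\ne l\text{ both oversized}\},\qquad d=np,\qquad \omega=\sqrt{\frac{\log n}{d}},\qquad \ell_p=\log\frac ep ,
$$
with $q=0$ if fewer than two communities are oversized.

**Definition 2.1.** SDP-1 *separates the communities* if, for every solution $X$, the connected components of the graph $\{(i,j):X_{ij}>0\}$ are $S_1,\dots,S_K$. It *leaks* if every solution has a positive entry between two different communities.

## 3 Consistency results

**Theorem 3.1 (Separation).** *Let $\delta=10^{-3}$. There is $c=c(\kappa)>0$ such that, if $p\ge n^{-\delta}$ and*
$$q\le c\,p^{7/5}\ell_p^{-2/5},$$
*then SDP-1 separates the communities w.h.p.*

**Theorem 3.2 (Leakage).** *There is $C=C(\kappa)$ such that, if*
$$q\ge C\,p^{7/5}\ell_p^{2/5}\qquad\text{and}\qquad \frac qp\ge C\Big(\frac{\log n}{np}\Big)^{1/50},$$
*then SDP-1 leaks w.h.p.*

When $p\ge n^{-\delta}$, the second condition of Theorem 3.2 follows from the first. The following special cases are immediate.

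**Corollary 3.1.** *Each of the following holds w.h.p.*

*(a) If at most one community is oversized and $p\ge n^{-\delta}$, SDP-1 separates the communities.*

*(b) Let $q=p^a$ with $a>1$ fixed, $p\to0$ and $p\ge n^{-\delta}$. SDP-1 separates the communities if $a>7/5$, and leaks if $a<7/5$.*

*(c) For each $\beta>0$ there is $C_\beta=C_\beta(\kappa)$ such that SDP-1 leaks whenever $q\ge\beta p$ and $C_\beta\log n/n\le p\le1/C_\beta$.*

Parts (b) and (c) apply, for example, to a planted partition with sizes $(m,2m,2m)$, where $m$ is the true minimum size. They also apply to a balanced planted partition fitted with too many blocks.

**Remark 3.1.** The leaked mass is small. For feasible $X$, the row constraints give
$$
\langle \mathbb EA,X\rangle=m\sum_kp_kn_k-\sum_{k\ne l}\Big(\frac{p_k+p_l}2-q_{kl}\Big)\langle\mathbf E,X_{kl}\rangle .
$$
Also $|\langle W,X\rangle|\le n\|W\|\lesssim n\sqrt d$ w.h.p. when $d\ge\log n$. Comparison with a feasible block-diagonal matrix shows that a solution puts only a fraction $O(d^{-1/2})$ of its mass between communities. Thus Theorem 3.2 concerns the support, and is compatible with approximate recovery in the style of [5].

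### 3.1 Comparison with other results

For correctly specified sizes, SDP-1 is analyzed in [2], and sharp thresholds for the planted partition model are obtained in [7, 1]. Guo, Fang and Lu [6] recently treated logarithmically many communities, including regimes where the relaxation is not tight. Unequal sizes are handled by different relaxations in [11, 14]. In all these works the target is an explicit matrix of rank at most $K$. For fixed $K$ and fixed admissible edge probabilities, their recovery conditions hold once $n$ is large.

The closest work we know is that of Zurek and Chen [15]. They prove that a trace-penalized SDP has a block-diagonal solution, whose blocks may be fractional and solve the SDPs of the individual communities. We use the same reduction to single communities. Their penalty makes each block have rank at most one, and they observe numerically that off-block entries can appear when it is too small. SDP-1 has no such penalty, and its oversized blocks fit the noise. We are not aware of an earlier sufficient or necessary condition for block diagonality in this situation.

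Several ingredients have precedents. Testing a random SDP against its top eigenspace follows Montanari and Sen [10]. Compressing the off-diagonal blocks of the witness to a smaller subspace is suggested in an appendix of [2]. A resolvent estimate on exceptional vertices plays a related role in [6]. The truncation in Appendix D is modeled on Lyubarskii and Vershynin [9]. Exact certificates under both entrywise and spectral constraints are also constructed, by different methods, for the Lovász theta function in [13].

### 3.2 Some useful general results

#### 3.2.1 Optimality conditions

A *witness* for a feasible $X$ is a triple $(\mu,\nu,\Gamma)$, with $\Gamma$ symmetric, such that
$$
\Lambda:=\operatorname{diag}(\nu)+\mu\mathbf 1^T+\mathbf 1\mu^T-A-\Gamma\succeq0,\qquad \Gamma\ge0,\qquad\Gamma\circ X=0,\qquad\Lambda X=0. \tag{3.1}
$$
If a witness exists, then $X$ is optimal, and the same triple is a witness for every solution. Conversely, a witness exists whenever the number of nodes exceeds $m$, because a convex combination of $\mathbf E$ and $I$ is strictly feasible. Since $X\mathbf 1=m\mathbf 1$, we always have $\Lambda\mathbf 1=0$.

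The *$k$th block problem* is SDP-1 with input $A_{kk}$ and the same $m$.

**Lemma 3.1.** *Take a witness for each block problem, with matrices $\Lambda_k$ and concatenated vector $\mu$. Suppose that for all $k<l$,*
$$
W_{kl}=Z_{kl}+\Lambda_k^{1/2}C_{kl}\Lambda_l^{1/2},\qquad \|C_{kl}\|\le 1/K,\qquad (Z_{kl})_{ij}<\mu_i+\mu_j-q_{kl}.
$$
*Then every solution of SDP-1 is block diagonal, and its blocks solve the block problems.*

*Proof.* Extend the block witnesses by $(\Gamma_{kl})_{ij}=\mu_i+\mu_j-q_{kl}-(Z_{kl})_{ij}>0$. The $(k,l)$ block of $\Lambda$ is then $-\Lambda_k^{1/2}C_{kl}\Lambda_l^{1/2}$. The symmetric matrix with off-diagonal blocks $C_{kl}$ and zero diagonal blocks has norm at most one, so $\Lambda\succeq0$. The direct sum of the block solutions therefore satisfies (3.1). Finally, $\Gamma\circ X=0$ forces every solution to vanish off the blocks. ∎

#### 3.2.2 The dual solution of an oversized block

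Fix a community $S_k$, and put
$$
N=n_k,\quad \sigma=\sqrt{Np_k(1-p_k)}\asymp\sqrt d,\quad H=W_{kk}/\sigma,\quad P=I-\mathbf E/N,
$$
$$
L=P(2I-H)P,\qquad R_\varepsilon=(L+\varepsilon I)^{-1}.
$$
Let $g(\varepsilon)=\frac12\big(2+\varepsilon-\sqrt{\varepsilon^2+4\varepsilon}\big)$, the smaller solution of $g+1/g=2+\varepsilon$. Let
$$\chi(\varepsilon,r)=\varepsilon^{-2}\sqrt{r\log(en/r)/d}.$$
The next lemma is a weak local semicircle law, proved in Appendix A.

**Lemma 3.2.** *There is $c'>0$ such that the following hold w.h.p. for deterministic $\varepsilon\in(0,1]$.*

*(a) If $\omega\le c'\varepsilon^2$, then $\|H\|\le2+\varepsilon/4$. Moreover, for every $r\le n$ and every unit vector $u$ with at most $r$ nonzero entries,*
$$
|u^TR_\varepsilon u-g(\varepsilon)|\lesssim\chi(\varepsilon,r),\qquad \|\varepsilon R_\varepsilon u\|^2\lesssim\varepsilon^{3/2}+\varepsilon\chi(\varepsilon,r).
$$

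*(b) If $\varepsilon\le1/3$ and $\omega\le c'\varepsilon^{5/2}$, then $F=\varepsilon^{3/2}R_\varepsilon R_{2\varepsilon}R_{3\varepsilon}$ satisfies, for some number $f\asymp1$,*
$$
F\succeq0,\quad \|F\|\lesssim\varepsilon^{-3/2},\quad \langle L,F\rangle\lesssim\varepsilon n,\quad \|F-fI\|_\infty\lesssim\omega\varepsilon^{-5/2},\quad F_{ii}\asymp1.
$$

Part (a) bounds the operator norms of the principal submatrices of $R_\varepsilon-g(\varepsilon)I$. In particular,
$$\|I_SR_\varepsilon e_i\|\lesssim\chi(\varepsilon,|S|+1)\qquad\text{for } i\notin S. \tag{3.2}$$

Both theorems rest on the following description of the unknown dual solution, proved in Appendix B.

**Lemma 3.3.** *Let $S_k$ be oversized, and let $\omega$ be less than a sufficiently small constant. W.h.p., every witness for the block problem satisfies*
$$\bar\Lambda:=\Lambda/\sigma=L+P\Delta P,$$
*where $\Delta$ is symmetric and its absolute row sums $r_i=\sum_j|\Delta_{ij}|$ obey $\|\Delta\|_F\le\|r\|\lesssim\omega^{1/14}\sqrt n$. Moreover, $\mu'=\mu-\frac{p_k}2\mathbf 1$ satisfies*
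$$\|\mu'\|\lesssim\sqrt p,\qquad\|\mu'\|_\infty\lesssim\omega^{1/14}\sqrt p .$$
*If $\omega\to0$, then w.h.p. every solution of the block problem has connected support.*

### 3.3 Proof of Theorem 3.1: primal-dual witness

For each oversized block, choose any witness, as a function of $A_{kk}$ alone. For a matched block the only feasible matrix is $\mathbf E$, and we use the witness of [2]:
$$\psi=(1-\kappa/2)p_k,\qquad\mu=\tfrac\psi2\mathbf 1,\qquad\nu=A_{kk}\mathbf 1-\psi m\mathbf 1,\qquad\Gamma=0.$$
Here $\Lambda\mathbf 1=0$, so $\Lambda=P(\operatorname{diag}(\nu)-W_{kk})P$. W.h.p. $\min_i\nu_i\gtrsim d$ and $\|W_{kk}\|\lesssim\sqrt d$. Hence $\bar\Lambda=\Lambda/\sigma$ has eigenvalues $\gtrsim\sqrt d$ on $\mathbf 1^\perp$.

By (2.1) and Lemma 3.3, $\mu_i+\mu_j-q_{kl}\ge\kappa^2p/3$ for all $i\in S_k$, $j\in S_l$, $k\ne l$. For a pair $k<l$, define the norm
$$
\mathsf N(U)=\inf\big\{\|Z\|_\infty/p+\|C\|:\ U=Z+\Lambda_k^{1/2}C\Lambda_l^{1/2}\big\}.
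$$
By Lemma 3.1 and the last assertion of Lemma 3.3, it suffices to prove that for every pair, w.h.p.,
$$\mathsf N(W_{kl})<c_*:=\min(\kappa^2/3,\,1/K). \tag{3.3}$$
Note that $K\le1/\kappa$. We condition on the diagonal blocks of $A$, which are independent of $W_{kl}$.

The next lemma, proved in Appendix C, gives a filter that is close to the identity and factors exactly through $\Lambda^{1/2}$.

**Lemma 3.4.** *Let $S_k$ be oversized, $p\ge n^{-\delta}$ and $n^{-2\delta}\le\varepsilon\le1$. W.h.p. there are a set $T\subset S_k$ and a matrix $J$, determined by $A_{kk}$ and the chosen witness, such that $Q=\bar\Lambda^{1/2}J$ satisfies*
$$
Q=I-M-M',\qquad M=\varepsilon I_{T^c}R_\varepsilon,\qquad \max_i\|e_i^TM'\|\lesssim n^{-1/100},
$$
*and $\|J\|^2\lesssim1/\varepsilon$, $\|J\|_F^2\lesssim n$.*

By Lemma 3.2(a), the rows of $M$ have norm $O(\varepsilon^{3/4})$. For a matched block we take $Q=P$, which equals $\bar\Lambda^{1/2}J$ for some $J$ with $\|J\|^2\lesssim d^{-1/2}$. In all cases,
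$$\mathsf N(Q_kUQ_l^T)\lesssim\|J_kUJ_l^T\|/\sqrt d. \tag{3.4}$$

Suppose first that at least one block of the pair is matched. Use $\varepsilon=n^{-2\delta}$ for the other if it is oversized. Then (3.4) gives
$$\mathsf N(Q_kW_{kl}Q_l^T)\lesssim d^{-1/4}n^{\delta}=o(1).$$
The remainder is $(I-Q_k)W_{kl}+Q_kW_{kl}(I-Q_l)^T$. Each of its entries is a linear form in $W_{kl}$ whose coefficient vector has norm $O(n^{-3\delta/2})$. By Hoeffding's inequality, all entries are $O(n^{-3\delta/2}\sqrt{\log n})=o(p)$ w.h.p. This proves (3.3) for such pairs.

For two oversized blocks, a union bound over the entries would lose a power of $\log n$ and exclude fixed $q>0$. Instead we clip the remainder, and bound what was clipped off by the same kind of quantity that we are estimating. This gives the following lemma, proved in Appendix D, and completes the proof of Theorem 3.1.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.1, with $c$ small enough, (3.3) holds w.h.p. for every pair of oversized blocks.*

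## 4 Failure of SDP-1 above the threshold

We prove Theorem 3.2 by showing that no block-diagonal matrix has a witness. Let $S_1,S_2$ be oversized with $q_{12}=q$. In this section $W$ stands for $W_{12}$.

Put $\varepsilon=c_0q/p$. We choose $c_0$ small, and then $C\ge1/c_0$ large. The implicit constants below depend on neither. The hypotheses give
$$
\omega\le\varepsilon^{25},\qquad \varepsilon\ge p,\qquad p\le C^{-5/2},\qquad \varepsilon dn=c_0qn^2. \tag{4.1}
$$
In particular, $\varepsilon^{50}d\to\infty$. Let $F$ be the matrix of Lemma 3.2(b) for block 1, which is independent of $W$, and set $U=FW$. We will show that $U$ correlates with $W$, while $U+\varepsilon\mathbf E$ is almost nonnegative.

**Step 1: two estimates for $U$.** Condition on $F$. The mean of $\langle W,U\rangle=\|F^{1/2}W\|_F^2$ is $q(1-q)n_2\operatorname{tr}F\asymp qn^2$. Its square root is a convex $O(\varepsilon^{-3/4})$-Lipschitz function of $W$. By convex concentration, (T1) in Appendix A, w.h.p.
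$$\langle W,U\rangle\asymp qn^2. \tag{4.2}$$

Next write $U_{ij}=F_{ii}W_{ij}-y$. The first term is at least $-O(q)$, which exceeds $-\varepsilon/2$ for large $C$. The variable $y$ is a sum of independent centered terms of size $O(\varepsilon^{22})$. Its variance is at most $q\|F\|F_{ii}\le v$, where $v\asymp q\varepsilon^{-3/2}$.

Take $\lambda=8\varepsilon^{-1}\log(1/\varepsilon)$. Then $\lambda$ times each term is at most one in absolute value, so $\mathbb Ee^{\lambda y}\le e^{\lambda^2v}$. The first hypothesis of the theorem and (4.1) give
$$q\varepsilon^{-7/2}\le c_0^{-7/2}C^{-5/2}/\ell_p,\qquad \log(1/\varepsilon)\le\ell_p.$$
Hence $\lambda^2v\le\log(1/\varepsilon)$ for large $C$. For $\lambda s\ge1$ and all real $y$,
$$(y-s)_+^2\le4\lambda^{-2}e^{-\lambda s}(e^{\lambda y}-1-\lambda y).$$
Taking $s=\varepsilon/2$, we obtain
$$\mathbb E(U_{ij}+\varepsilon)_-^2\le4v\,e^{\lambda^2v-\lambda\varepsilon/2}\le4v\varepsilon^3\lesssim q\varepsilon .$$
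The function $W\mapsto\|(FW+\varepsilon\mathbf E)_-\|_F$ is convex and $O(\varepsilon^{-3/2})$-Lipschitz. Thus, w.h.p.,
$$\|(U+\varepsilon\mathbf E)_-\|_F\lesssim n\sqrt{q\varepsilon}. \tag{4.3}$$

**Step 2: consequences of a block-diagonal solution.** Work on the event where (4.2), (4.3), $\|W\|\lesssim\sqrt d$, and Lemmas 3.2 and 3.3 hold. Suppose that some solution $X$ is block diagonal, and take a witness for the full problem.

Since $X\mathbf 1_{S_k}=m\mathbf 1_{S_k}$, we have $\Lambda\mathbf 1_{S_k}=0$. The restriction of the witness to $S_k$ is a witness for the block problem. Lemma 3.3 covers all such witnesses, so it applies to $\Lambda_{11}$ and $\Lambda_{22}$ even though they may depend on $W$.

Put $B=-\Lambda_{12}$ and $\Theta_{ij}=\mu_i+\mu_j-q$. Then
$$\Gamma_{12}=B+\Theta-W\ge0,\qquad \langle B,\mathbf E\rangle=0 .$$
Pairing $\Gamma_{12}$ with $U+\varepsilon\mathbf E$ gives
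$$
\langle W,U\rangle\le\langle B,U\rangle+\big[\langle\Theta,U\rangle+\varepsilon\langle\Theta-W,\mathbf E\rangle\big]+\|\Gamma_{12}\|_F\,\|(U+\varepsilon\mathbf E)_-\|_F. \tag{4.4}
$$

**Step 3: the three terms.** For either block, Lemma 3.3 and (4.1) give
$$\|\Delta\|_F\|F\|_F\lesssim\varepsilon^{7/4}\sqrt n\cdot\varepsilon^{-3/4}\sqrt n=\varepsilon n.$$
Consequently,
$$
\langle\Lambda_{11},F\rangle\lesssim\sqrt d\,\varepsilon n,\qquad
\langle\Lambda_{22},W^TFW\rangle\lesssim\sqrt d\,\big(\langle W,U\rangle+\|W\|^2\varepsilon n\big)\lesssim\sqrt d\,qn^2 .
$$
The Cauchy–Schwarz inequality for $\Lambda\succeq0$ now yields
$$\langle B,U\rangle^2\le\langle\Lambda_{11},F\rangle\langle\Lambda_{22},W^TFW\rangle\lesssim c_0(qn^2)^2 .$$

The matrix $\Theta$ has rank at most two, and $\|\Theta\|_F\lesssim d$ by Lemma 3.3. So the bracket in (4.4) is at most a constant times
$$d\,\|U\|+\varepsilon dn\lesssim d^{3/2}\varepsilon^{-3/2}+\varepsilon dn\lesssim c_0qn^2.$$

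Finally, $\Lambda\succeq0$ implies $\|B\|_F^2\le\|\Lambda_{11}\|_F\|\Lambda_{22}\|_F\lesssim dn$, and hence $\|\Gamma_{12}\|_F\lesssim\sqrt{dn}$. By (4.3), the last term of (4.4) is $O(\sqrt{c_0}\,qn^2)$.

Thus $\langle W,U\rangle\lesssim\sqrt{c_0}\,qn^2$, which contradicts (4.2) for small $c_0$. ∎

## 5 Discussion

The population solution of SDP-1 predicts its support correctly when only one community is oversized. With two, the prediction can fail at an arbitrarily large signal-to-noise ratio. The population optimum is far from unique, and the noise selects a point at which both dual matrices lack a spectral gap.

Our bounds determine the exponent $7/5$, but leave a window of order $\ell_p^{4/5}$. In particular, they do not locate the transition for a given constant $p$. We have not optimized $\delta$ or the exponent $1/50$, and we do not claim that $7/5$ remains correct for much sparser graphs. It would also be interesting to know whether the same transition governs the imperfectly recovered blocks of the relaxation SDP-13 of [2].

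## Appendix A. Probabilistic bounds and proof of Lemma 3.2

Besides the inequalities of Hoeffding and Bernstein and Gaussian concentration, we use the following results. Here $C_0$ is a universal constant.

**(T1)** (Talagrand; see [4].) If $h$ is a convex $\lambda$-Lipschitz function of independent variables, each lying in an interval of length $b$, then $\mathbb P(|h-\mathbb Eh|>t)\le C_0\exp(-t^2/(C_0\lambda^2b^2))$.

**(T2)** [8, Section 4]. Let $\Xi$ be symmetric $N\times N$, with independent centered entries bounded by $b$ and $\max_i\sum_j\mathbb E\Xi_{ij}^2\le s^2$. For $0<\eta\le1$,
$$\mathbb P\big(\|\Xi\|\ge2(1+\eta)s+t\big)\le N\exp\big(-\eta t^2/(C_0b^2)\big).$$
In particular, $\|W\|\lesssim\sqrt d$ w.h.p. when $\omega\le1$.

**(T3)** [3, Corollary 2.2 and Lemma 2.5]. A centered Gaussian matrix $\Xi$ with dimensions at most $n$ satisfies
$$
\mathbb E\|\Xi\|\le C_0\big(\|\mathbb E\Xi\Xi^T\|^{1/2}+\|\mathbb E\Xi^T\Xi\|^{1/2}+\|\operatorname{Cov}\Xi\|^{1/2}\log^{3/2}n\big),
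$$
where $\operatorname{Cov}\Xi$ is the covariance matrix of its entries.

**(T4)** (Maurey and Pisier [12].) Let $G,G'$ be independent standard Gaussian vectors, $h$ a vector-valued Lipschitz map, and $\mathsf N$ a norm. Then
$$\mathbb E\,\mathsf N(h(G)-\mathbb Eh(G))\le\tfrac\pi2\,\mathbb E\,\mathsf N(Dh(G)G').$$
We also use that the expected norm of a centered Gaussian vector is monotone in its covariance, which follows from Jensen's inequality.

*Proof of Lemma 3.2.* The off-diagonal entries of $H$ have variance $1/N$ and size $O(d^{-1/2})$. By (T2) with $\eta=\omega^{2/3}$, the event $\Omega=\{\|H\|\le2+\varepsilon/4\}$ has probability $1-O(n^{-5})$ if $c'$ is small.

We first estimate the trace. For $z\in\{2+\varepsilon/2,\,2+\varepsilon\}$, let $\mathcal G=(zI-H)^{-1}$ and $s(z)=\operatorname{tr}\mathcal G/N$. Let $\mathcal G^{(i)}$ be the resolvent of $H$ with node $i$ deleted. On $\Omega$, all these matrices are positive definite with norm at most $4/\varepsilon$.

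The Schur formula gives $1/\mathcal G_{ii}=z-h^T\mathcal G^{(i)}h$, where $h$ is the rest of column $i$ of $H$. Condition on the minor and apply (T1) to $\|(\mathcal G^{(i)})^{1/2}h\|$. Interlacing gives $\operatorname{tr}\mathcal G^{(i)}=\operatorname{tr}\mathcal G+O(1/\varepsilon)$. Therefore $h^T\mathcal G^{(i)}h=s+O(\omega/\varepsilon)$ for all $i$, with probability $1-O(n^{-5})$. Multiplying the Schur formula by $\mathcal G_{ii}$ and averaging,
$$s(z-s)=1+O(s\omega/\varepsilon).$$
Thus $s=O(1)$. The roots of $s(z-s)=1$ are $g(z-2)$ and $1/g(z-2)$, which are $\gtrsim\sqrt\varepsilon$ apart, so $s$ is within $O(\omega\varepsilon^{-3/2})$ of one of them. We have $s(2+\varepsilon)\le s(2+\varepsilon/2)$, whereas $1/g(\varepsilon)-1/g(\varepsilon/2)\gtrsim\sqrt\varepsilon$. For small $c'$ this excludes the larger root at $z=2+\varepsilon$.

The law of $H$ is invariant under relabeling the nodes. Hence $\mathbb E[R_\varepsilon P\,1_\Omega]=\bar gP$ for a scalar $\bar g$. Interlacing and the trace estimate give $\bar g=g(\varepsilon)+O(\omega\varepsilon^{-3/2})$.

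For a unit vector $u$, define
$$
\varphi_u(H)=\max\big\{2u^Tx-x^T((2+\varepsilon)I-H)x:\ x\perp\mathbf 1,\ \|x\|\le2/\varepsilon\big\}.
$$
This function is convex, $O(\varepsilon^{-2})$-Lipschitz and bounded by $O(n\varepsilon^{-2})$ on the range of $H$. It equals $u^TR_\varepsilon Pu$ on $\Omega$. Apply (T1) on a $1/4$-net of the unit vectors with each support of size $r\le N$. There are at most $(9en/r)^r$ net points in total. A union bound over these points and over $r$ gives, w.h.p., for all $r$-sparse unit vectors,
$$|u^T(R_\varepsilon P-\bar gP)u|\lesssim\chi(\varepsilon,r).$$
Since $R_\varepsilon=R_\varepsilon P+\mathbf E/(\varepsilon N)$ and $u^T\mathbf Eu\le r$, the first bound in (a) follows. For the second, apply the first at $\varepsilon$ and $\varepsilon/2$, and use $\varepsilon^2R_\varepsilon^2\preceq2\varepsilon(R_{\varepsilon/2}-R_\varepsilon)$.

For (b), partial fractions give $F=\frac12\varepsilon^{-1/2}(R_\varepsilon-2R_{2\varepsilon}+R_{3\varepsilon})$. Let $f$ be the same combination of values of $g$. Then $f\asymp1$, because $g''(x)=2(x^2+4x)^{-3/2}$. Part (a) with $r=2$ gives the entrywise bounds. Positivity and the norm bound hold on $\Omega$. Finally,
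$$\langle L,F\rangle\le\langle L+3\varepsilon I,F\rangle=\varepsilon^{1/2}\operatorname{tr}(R_\varepsilon-R_{2\varepsilon})\lesssim\varepsilon n .\qquad∎$$

## Appendix B. Proof of Lemma 3.3

Take a solution $X$ of the block problem and a witness. Put $\alpha=m/N$, which is bounded away from $0$ and $1$, and $Y=PXP=X-\alpha\mathbf E\succeq0$. Since $\Lambda=P\Lambda P$, we have $\bar\Lambda=L+P\Delta P$ with
$$\Delta=\operatorname{diag}(\eta)-\Gamma/\sigma,\qquad \eta=\nu/\sigma-2\cdot\mathbf 1.$$
Let $\gamma=\Gamma\mathbf 1/\sigma\ge0$. As $\Gamma_{ii}=0$, we have $r_i=|\eta_i|+\gamma_i$. Since $Y_{ij}=-\alpha$ wherever $\Gamma_{ij}>0$,
$$(\Delta Y)_{ii}=(1-\alpha)\eta_i+\alpha\gamma_i. \tag{B.1}$$

**An $\ell_1$ bound.** Let $\xi=\omega^{2/7}$, and take $F$ from Lemma 3.2(b) with $\varepsilon=\xi$. Then $\|F-fI\|_\infty\lesssim\xi$ and $L':=L+\xi I\succeq0$. Let $D$ be diagonal with $D_{ii}=(1-\sqrt\xi\operatorname{sign}\eta_i)^{1/2}$, and let $U=PDFDP/f\succeq0$.

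The two projections change each entry by $O(\|F\|/\sqrt N)=O(\xi)$, so $\|U-D^2\|_\infty\lesssim\xi$. Also,
$$
f\langle L,U\rangle\le\|L'^{1/2}DF^{1/2}\|_F^2\le2\langle L',F\rangle+2\|L'\|\,\|D-I\|^2\operatorname{tr}F\lesssim\xi n.
$$
Therefore
$$0\le\langle\bar\Lambda,U\rangle\le\mathbf 1^T\eta-\sqrt\xi\,\|\eta\|_1+O(\xi)\big(n+\|\eta\|_1+\|\gamma\|_1\big).$$
On the other hand, $\langle\bar\Lambda,Y\rangle=0$ and (B.1) give
$$\langle L,Y\rangle+(1-\alpha)\mathbf 1^T\eta+\alpha\|\gamma\|_1=0.$$
Eliminating $\mathbf 1^T\eta$, and using that $\xi$ is small, we obtain
$$\sqrt\xi\,\|\eta\|_1+\|\gamma\|_1+\langle L',Y\rangle\lesssim\xi n. \tag{B.2}$$
In particular, $\|r\|_1\lesssim\sqrt\xi\,n$.

**An $\ell_2$ bound.** Let $b_i=(LY)_{ii}$. By Cauchy–Schwarz, $b_i^2\le(LYL)_{ii}Y_{ii}$. Hence
$$\|b\|^2\le\operatorname{tr}(L^2Y)\lesssim\langle L',Y\rangle+\xi^2n\lesssim\xi n.$$
The equation $\bar\Lambda Y=0$ reads $LY+P\Delta Y=0$. Taking its diagonal and using $\|Y\|_\infty\le1$,
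$$(1-\alpha)\eta_i+\alpha\gamma_i=-b_i+O(\|r\|_1/N).$$
Moreover, $0\le\bar\Lambda_{ii}=L_{ii}+\eta_i+O(\|r\|_1/N)$, so $\eta_i\ge-O(1)$. Together these give $r_i\lesssim1+|b_i|$. Thus $\|r\|^2\lesssim\|r\|_1+\|r\|\,\|b\|$, and
$$\|r\|^2\lesssim\sqrt\xi\,n=\omega^{1/7}n.$$

**The vector $\mu$.** The equation $\Lambda\mathbf 1=0$ reads
$$(NI+\mathbf E)\mu'=\sigma(H\mathbf 1-2\cdot\mathbf 1-\Delta\mathbf 1).$$
The inverse of $NI+\mathbf E$ has norm $O(1/N)$ on both $\ell_2$ and $\ell_\infty$. We have $\|H\mathbf 1\|\lesssim\sqrt n$ and $\|\Delta\mathbf 1\|\le\|r\|$. Bernstein's inequality gives $\|H\mathbf 1\|_\infty\lesssim\sqrt{\log n}\le\omega\sqrt n$ w.h.p. Both bounds on $\mu'$ follow.

**Connectivity.** Suppose $X$ vanishes between a nonempty proper subset $S$ and its complement in $S_k$. Since $X\le1$ entrywise, both sets have at least $m$ elements. The unit vector $u=P\mathbf 1_S/\|P\mathbf 1_S\|$ satisfies $\|u\|_\infty\lesssim N^{-1/2}$ and $Yu=mu$. Hence $Y\succeq muu^T$, and (B.2) gives $u^THu\ge2-O(\xi)$.

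For fixed $S$, the variable $u^THu$ is a sum of independent centered terms of size $O(1/(N\sqrt d))$, with total variance at most $2/N$. By Bernstein's inequality, $\mathbb P(u^THu\ge1.9)\le e^{-0.9N}$ for large $n$. There are at most $2^N$ sets $S$, so w.h.p. no such set exists. ∎

## Appendix C. Proof of Lemma 3.4

Here $\omega\le n^{-0.49}$, so Lemma 3.3 gives $\|r\|^2\lesssim n^{0.93}$. Let $\tau=n^{-0.02}$, let $|\Delta|$ be the entrywise absolute value, and define
$$T=\{i:(|\Delta|r)_i>\tau^2\}\cup\{i:\|\Delta R_\varepsilon e_i\|>\tau\}.$$
We have $\sum_i(|\Delta|r)_i=\|r\|^2$ and $\|\Delta R_\varepsilon\|_F\lesssim\|r\|/\varepsilon$. Thus $|T|\lesssim n^{0.97}\varepsilon^{-2}$.

The absolute row sums of $I_{T^c}\Delta^2I_{T^c}$ are at most $\tau^2$, so $\|\Delta I_{T^c}\|\le\tau$. Also $\|\Delta(I-P)\|\le\|r\|/\sqrt N\lesssim n^{-0.035}$. It follows that
$$\|(\bar\Lambda-L)I_{T^c}\|\lesssim\tau,\qquad\|P\Delta PR_\varepsilon e_i\|\lesssim\tau\quad(i\notin T). \tag{C.1}$$

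We next show that $\bar\Lambda$ is bounded below on the exceptional coordinates. Let $u$ be a unit vector supported on $T$, and put $v=I_{T^c}Lu$. For $s\in\{1/2,1\}$,
$$u=R_sI_T(L+sI)u+R_sv .$$
By Lemma 3.2(a), $I_TR_sI_T=g(s)I_T+o(1)$ in operator norm. Restricting the identity to $T$, and using $1/g(s)-s=2-g(s)$, gives
$$\|I_TLu-(2-g(s))u\|\lesssim\|v\|+o(1).$$
Since $g(1/2)\ne g(1)$, we conclude that $\|v\|\gtrsim1$. By (C.1), $u^T\bar\Lambda v=\|v\|^2+o(1)$ and $v^T\bar\Lambda v\lesssim1$. Cauchy–Schwarz for $\bar\Lambda\succeq0$ now gives $u^T\bar\Lambda u\gtrsim1$.

For arbitrary $x$, write $I_Tx=x-I_{T^c}x$. The last bound and (C.1) give
$$\|I_Tx\|^2\lesssim (I_Tx)^T\bar\Lambda(I_Tx)\lesssim x^T\bar\Lambda x+\|I_{T^c}x\|^2.$$
Therefore $\Sigma=(\bar\Lambda+\varepsilon I_{T^c})^{-1}$ exists, and $\|\Sigma\|\lesssim1/\varepsilon$. Set $J=\bar\Lambda^{1/2}\Sigma$. Then
$$Q=\bar\Lambda\Sigma=I-\varepsilon I_{T^c}\Sigma,\qquad M'=\varepsilon I_{T^c}(\Sigma-R_\varepsilon),\qquad J^TJ\preceq\Sigma .$$
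The resolvent identity reads $\Sigma-R_\varepsilon=\Sigma(\varepsilon I_T-P\Delta P)R_\varepsilon$. For $i\notin T$, (3.2) and (C.1) give
$$
\varepsilon\|(\Sigma-R_\varepsilon)e_i\|\lesssim\varepsilon\chi(\varepsilon,|T|+1)+\tau\lesssim\varepsilon^{-2}n^{-0.0145}\sqrt{\log n}+\tau\lesssim n^{-1/100}.
$$
This bounds the rows of $M'$, and shows that $\Sigma_{ii}\lesssim1$ for $i\notin T$. Hence $\|J\|_F^2\le\operatorname{tr}\Sigma\lesssim n+|T|/\varepsilon\lesssim n$. ∎

## Appendix D. Proof of Lemma 3.5

We choose small constants $\theta$, then $c_1$, then $c$. The implicit constants depend on none of them. Put
$$
\varepsilon=\theta(p/\ell_p)^{2/5}\gtrsim\theta\sqrt p,\qquad t=\theta p,\qquad\rho=c_1p^5,\qquad s=\frac{t}{4\sqrt{\log(e/\rho)}} .
$$
Let $\chi=\chi(\varepsilon,2\rho n)\lesssim\varepsilon^{-2}\sqrt{\rho\log(e/\rho)/p}$. As $c_1\to0$, the three ratios
$$\frac{\chi}{\sqrt\varepsilon},\qquad\frac{\varepsilon\chi}{s},\qquad\frac{\rho}{\theta^2\varepsilon^2p} \tag{D.1}$$
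tend to zero uniformly in $p$. We take them all to be small.

Apply Lemma 3.4 to both blocks with this $\varepsilon$. Every $n_k\times n_l$ matrix $U$ decomposes as
$$U=Q_kUQ_l^T+\mathcal EU+\mathcal MU, \tag{D.2}$$
where
$$\mathcal EU=M_k'U(I-M_l)^T+Q_kUM_l'^T,\qquad \mathcal MU=M_kU+UM_l^T-M_kUM_l^T .$$
Each entry of $\mathcal EU$ is a linear form in $U$ with coefficient norm $O(n^{-1/100})$. Since $\|M_k\|,\|M_l\|\le2$, the map $\mathcal M$ is bounded by a constant in the Frobenius norm.

A *mask* is a zero-one $n_k\times n_l$ matrix. Call it *sparse* if every row and column contains at most $\rho n$ ones. Applying Lemma 3.2(a) to the columns and rows of $U$ gives
$$\|\mathcal MU\|_F\lesssim\varepsilon^{3/4}\|U\|_F\quad\text{if $U$ is supported on a sparse mask}. \tag{D.3}$$
Write $\mathcal M=\mathcal D+\mathcal M^\circ$, where $\mathcal D$ is the diagonal of $\mathcal M$ in the basis of matrix entries. By (D.3), $\mathcal D$ multiplies each entry by $O(\varepsilon^{3/4})$.

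Let $G$ have independent standard Gaussian entries. Define
$$\Phi(a)=\mathbb E\,\mathsf N(a\circ G),\qquad \Phi_*=\max_{a\text{ sparse}}\Phi(a).$$
Trivially, $\Phi(a)\le n/p$ for every mask.

**Step 1: admissible masks.** Call a mask $a$ *admissible* if:

1. every entry of $\mathcal M^\circ(a\circ G)$ has variance at most $s^2$;
2. all the sums $\sum_ja_{ij}\|J_le_j\|^2$ and $\sum_ia_{ij}\|J_ke_i\|^2$ are at most $\theta^2\varepsilon d$.

The variance of entry $(i,j)$ in condition 1 is
$$\sum_{(i',j')\ne(i,j)}a_{i'j'}(I-M_k)_{ii'}^2(I-M_l)_{jj'}^2. \tag{D.4}$$

Suppose $a$ is sparse. Sum the terms with $i'\ne i$ first over $i'$, using (3.2), and treat those with $j'\ne j$ symmetrically. This bounds (D.4) by $O(\varepsilon^2\chi^2)$. The sums in condition 2 are $O(\rho n/\varepsilon)$. By (D.1), every sparse mask is admissible.

Now take the random mask $a=A_{kl}$. The weights in (D.4) have sum $O(\varepsilon^{3/2})$ and maximum $O(\omega^2/\varepsilon^2)$. By Bernstein's inequality, with probability $1-O(n^{-3})$, all the quantities in conditions 1 and 2 are respectively
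$$O\big(q\varepsilon^{3/2}+\omega^2\varepsilon^{-2}\log n\big)\qquad\text{and}\qquad O\big(qn+\varepsilon^{-1}\log n\big).$$
The terms with $\log n$ are negligible because $p\ge n^{-\delta}$. The hypothesis on $q$ gives
$$q\varepsilon^{3/2}\le cp^2/\ell_p,\qquad qn\le c\,\varepsilon d/\theta.$$
So for small $c$, the mask $A_{kl}$ is admissible with probability $1-O(n^{-3})$.

**Step 2: $\Phi(a)\lesssim\theta$ for admissible $a$.** Apply (D.2) to $U=a\circ G$. For $\Xi=J_kUJ_l^T$, we have
$$\mathbb E\,\Xi\Xi^T=J_k\operatorname{diag}\Big(\sum_ja_{ij}\|J_le_j\|^2\Big)_iJ_k^T.$$
This has norm $O(\theta^2d)$, as does $\mathbb E\,\Xi^T\Xi$. Also $\|\operatorname{Cov}\Xi\|\lesssim\varepsilon^{-2}$. By (T3) and (3.4),
$$\mathbb E\,\mathsf N(Q_kUQ_l^T)\lesssim\theta.$$
Furthermore, $\mathbb E\,\mathsf N(\mathcal EU)\lesssim n^{-1/100}\sqrt{\log n}/p=o(1)$. Comparison of covariances gives $\mathbb E\,\mathsf N(\mathcal DU)\lesssim\varepsilon^{3/4}\Phi(a)$.

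It remains to treat $Z=\mathcal M^\circ U$. Let $h(G)$ have entries $\operatorname{sign}(Z_{ij})(|Z_{ij}|-t)_+$. Then $\mathsf N(Z-h(G))\le t/p=\theta$. The map $h$ is odd, so it has mean zero. Its derivative is
$$Dh(G)G'=b\circ\mathcal M^\circ(a\circ G'),\qquad b_{ij}=1\{|Z_{ij}|>t\}.$$
Let $\beta(a)$ be the Frobenius-to-Frobenius norm of $V\mapsto\mathcal M^\circ(a\circ V)$. Given $G$, the covariance of $Dh(G)G'$ is at most $\beta(a)^2$ times that of $b\circ G'$. So (T4) gives
$$\mathbb E\,\mathsf N(h(G))\le\tfrac\pi2\,\beta(a)\,\mathbb E\,\Phi(b).$$

The mask $b$ is sparse with overwhelming probability. Indeed, if a row or column of $b$ has more than $\rho n$ ones, the corresponding row or column of $\big((|Z_{ij}|-t/2)_+\big)$ has norm greater than $\frac t2\sqrt{\rho n}$. This norm is $O(1)$-Lipschitz in $G$. Its mean is at most $\frac t4\sqrt{\rho n}$, because condition 1 gives
$$\mathbb E(|Z_{ij}|-t/2)_+^2\le s^2e^{-t^2/(8s^2)}\le t^2\rho/16.$$
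Since $t^2\rho n\ge n^{0.99}$, Gaussian concentration shows that $b$ is sparse with probability $1-O(n^{-3})$. Thus $\mathbb E\,\Phi(b)\le\Phi_*+o(1)$.

Collecting the terms, every admissible $a$ satisfies
$$\Phi(a)\lesssim\theta+\varepsilon^{3/4}\Phi(a)+\beta(a)\Phi_*. \tag{D.5}$$
For sparse $a$, (D.3) gives $\beta(a)\lesssim\varepsilon^{3/4}\le\theta^{3/4}$. Maximizing (D.5) over sparse masks therefore gives $\Phi_*\lesssim\theta$ for small $\theta$. For any admissible $a$ we have $\beta(a)\lesssim1$, and (D.5) now gives $\Phi(a)\lesssim\theta$.

By Gaussian symmetrization and Step 1,
$$\mathbb E\,\mathsf N(W_{kl})\le\sqrt{2\pi}\;\mathbb E\,\Phi(A_{kl})\lesssim\theta. \tag{D.6}$$

**Step 3: concentration.** Let $\lambda=\max\{\mathsf N(U):\|U\|_F\le1\}$. Split a maximizer as $U'+U''$, where $U''$ keeps the entries larger than $(\rho n)^{-1/2}$ in absolute value. There are fewer than $\rho n$ such entries, so $U''$ is supported on a sparse mask. Bound $\mathsf N(U')$ by $\|U'\|_\infty/p$, and apply (D.2), (D.3) and (3.4) to $U''$. This gives
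$$\lambda\lesssim\frac1{p\sqrt{\rho n}}+\frac1{\varepsilon\sqrt d}+\frac{n^{-1/100}}p+\varepsilon^{3/4}\lambda .$$
Hence $\lambda=o(1)$. By (T1) and (D.6), $\mathsf N(W_{kl})\lesssim\theta$ w.h.p., which is less than $c_*$ for small $\theta$. ∎
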